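# Hierarchical Gradient Coding with System-Wide Faults: From the Optimal Worst-Case Relay Load to the Cost of Faulty Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical gradient coding, relays combine the messages of workers in order to relieve the server. Known optimality results limit the faults in each cluster separately. We study the fault model of conventional gradient coding, where any $s$ workers of the system may straggle and any $a$ may be adversarial. We consider one-round schemes with exact recovery and arbitrary, possibly nonlinear, encoders. Loads are measured in gradients, for the worst placement with at least $r$ copies of each dataset. Let there be $N_1$ clusters of $N_2$ workers, and let $m=r-s-2a\ge1$.

With reliable relays, the optimal worker load is $1/m$. At this worker load, the optimal relay load is exactly $\min\{N_2,r\}/m$, provided that at least $r$ workers lie outside each cluster. If $N_2\ge r$, longer worker messages reduce the relay load by at most a fraction $O(\log(2r)/N_1)$. Thus, for $r=s+1\le N_2$ and many clusters, a relay must forward about $s+1$ full gradients, although one would suffice if it knew the stragglers of the other clusters.

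If $s_1$ relays may also straggle, and $r$ counts the copies that survive their loss, the same relay load is achievable but the worker load grows. For $N_2\ge r$ and $N_1\ge s_1+r$, it lies between $(s_1+1)r/(s_1+r)$ and $r$ when $m=1$. It is $\Theta(r\log(4m)/m^2)$ when $r\ge4m$ and $s_1\ge r\ln r$.

## I. Introduction

Large models are trained by spreading the data over many workers, which compute partial gradients and report to a server. Such systems must cope with long gradient vectors, with slow workers called *stragglers*, and with *adversarial* workers that return wrong results.

Gradient coding, introduced by Tandon *et al.* [1], replicates the datasets so that the server can recover the sum of the partial gradients despite stragglers. Ye and Abbe [2] showed that further replication shortens the messages. Jahani-Nezhad and Maddah-Ali [3] treated arbitrary placements. If every dataset has $r$ copies, then a fraction $1/(r-s-2a)$ of a gradient per worker suffices against any $s$ stragglers and $a$ adversaries. This guarantee holds wherever the copies and the faults are.

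In these schemes the server receives a message from every worker. Hierarchical architectures insert relays to reduce this traffic. Their computation load was studied in [4], [5]. Gholami, Jahani-Nezhad, Wan and Caire [6] studied their communication loads under arbitrary placement. They gave a two-layer polynomial scheme, a converse for linear encoders, and an extension with privacy against relays. Zhang *et al.* [7] added server security and collusion, with reliable relays. The worst-case guarantees in these works give each cluster its own fault budget, so that every relay can decode locally.

The hierarchy is therefore compared with a flat system that promises more. For example, [6, Remark 3] compares a hierarchical scheme that tolerates $s$ stragglers in each of $N_1$ clusters with a flat scheme that tolerates *any* $N_1s$ stragglers. Tang *et al.* [5] observe informally that relays cannot pre-aggregate a conventional code without knowing the stragglers of the whole system. To our knowledge, it was not known how much relays can save while keeping the guarantee of [3]. Existing results on network error correction do not answer this question. Linear codes for sums meet a Singleton-type bound when any link may be corrupted [8], but cut-set bounds can be loose when the adversary is confined to certain links or nodes [9], [10].

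In this paper we answer the question for the worst placement with a given replication. All our converses hold for nonlinear encoders. Write $m=r-s-2a$, and let $N_2$ be the cluster size.

- **Reliable relays.** At the optimal worker load, the optimal relay load is $\min\{N_2,r\}/m$, provided that $r$ workers lie outside each cluster. Relays then reduce the traffic at the server by exactly the factor $\max\{1,N_2/r\}$. If $N_2\ge m$ or $N_2\le s+2a+1$, this relay load is also optimal with unlimited worker messages, in the limit of many clusters (Theorem 1).
- **Few relays.** Suppose that only workers straggle and that $N_2\ge r$. Two relays already force the product of the two loads to be $\Omega(r/m^2)$. Three force a relay load of $\Omega(\sqrt{r/m})$, whatever the worker load (Theorem 2).
- **Faulty relays.** The same relay load remains achievable, but the worker load $1/m$ generally does not. In large enough systems we determine the worker load asymptotically for $m=1$, and up to a constant factor for $r\ge4m$, when sufficiently many relays may fail (Theorem 3).

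The converses are the main contribution, and they adapt ideas from secret sharing. The chain arguments with binary and base-$b$ indexing are analogues of those of Csirmaz [11] and Beimel [12]. The bound on the worker load uses polymatroid duality [13] and a symmetrized counting argument in the spirit of [14]. The schemes are built from Reed–Solomon syndromes, partial-MDS arrays [15], and reliability flags as in generalized minimum distance decoding [16].

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vectors are boldface. The complement of a set $\mathcal A$ of workers is $\bar{\mathcal A}$.

## II. Problem Setting

### A. Hierarchical Gradient Coding with System-Wide Faults

There are $N_1$ clusters, each with one relay and $N_2$ workers. Let $N=N_1N_2$, and let $W_{(n,j)}$ be Worker $j$ of Cluster $n$. Dataset $k\in[K]$ is assigned to a set $\mathcal A_k$ of workers, called its *holders*, which compute its partial gradient $\mathbf g_k\in\mathbb F_q^d$. We call $\mathbf G=(\mathbf g_1,\dots,\mathbf g_K)$ the *input*. The server wants
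$$\mathbf g=\Sigma(\mathbf G):=\sum_{k=1}^K\mathbf g_k.$$

Communication takes one round, as in [6]. Worker $w$ sends its relay a vector $\mathbf x_w\in\mathbb F_q^{C_2}$, which is any function of its partial gradients. Relay $n$ sees which of its own workers responded and what they sent. It sends the server a vector in $\mathbb F_q^{C_1}$, which is any function of this view. It attaches the list of its responding workers, which is not counted in the load. The *relay load* is $R_1=C_1/d$ and the *worker load* is $R_2=C_2/d$.

**In the whole system**, at most $s_2$ workers straggle and at most $a_2$ workers are adversarial. Likewise, at most $s_1$ relays straggle and at most $a_1$ are adversarial. A straggler sends nothing, and an adversary may send anything. A scheme is *correct* if the server outputs $\mathbf g$ for every input and every such fault pattern. Put
$$t_1=s_1+2a_1,\qquad t_2=s_2+2a_2.$$

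A placement is *$r$-replicated* if every dataset keeps at least $r$ holders after any $t_1$ clusters are removed. For $t_1=0$ this means $|\mathcal A_k|\ge r$ for all $k$. We assume $t_2<r\le(N_1-t_1)N_2$, and write
$$m=r-t_2,\qquad \rho=\min\{N_2,r\}.$$

**Definition 1 (Achievable load pair).** A pair $(R_1,R_2)$ is achievable for a placement if it is a limit of load pairs of correct schemes for that placement. The region $\mathcal R$ consists of the pairs that are achievable for every $r$-replicated placement. The infima of the two coordinates over $\mathcal R$ are $R_1^*$ and $R_2^*$.

The scheme may depend on the placement. Our converses hold for all $q$ and $d$. Our schemes use a large field, which for any $q$ is obtained by grouping coordinates into elements of an extension field.

### B. Inputs That the Server Cannot Distinguish

Let $\mathbf y_n(\mathbf G)$ be the message of Relay $n$ when Cluster $n$ has no faults.

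**Lemma 1.** Let $\mathbf G,\mathbf G'$ be inputs to a correct scheme, and let $\mathcal T,\mathcal Q$ be disjoint sets of clusters such that:

1. $|\mathcal T|\le t_1$;
2. at most $t_2$ workers in the clusters of $\mathcal Q$ have $\mathbf x_w(\mathbf G)\ne\mathbf x_w(\mathbf G')$;
3. $\mathbf y_n(\mathbf G)=\mathbf y_n(\mathbf G')$ for all $n\notin\mathcal T\cup\mathcal Q$.

Then $\Sigma(\mathbf G)=\Sigma(\mathbf G')$.

*Proof.* Split the workers in condition 2 into three sets of sizes at most $s_2$, $a_2$ and $a_2$. The first set straggles in both runs. On input $\mathbf G$, the second set sends its messages for $\mathbf G'$. On input $\mathbf G'$, the third set sends its messages for $\mathbf G$. Each relay in $\mathcal Q$ then has the same view in the two runs. Treat the relays in $\mathcal T$ in the same way, using $s_1$, $a_1$ and $a_1$. The server now has the same view in the two runs. ∎

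In entropy arguments, the $\mathbf g_k$ are independent and uniform, and entropy is taken to base $q^d$. Thus $H(\mathbf g)=1$ and $H(\mathbf x_w)\le R_2$. We write $\mathbf x_{\mathcal A}=(\mathbf x_w)_{w\in\mathcal A}$. Since $\mathbf x_{\bar{\mathcal A}_k}$ does not depend on $\mathbf g_k$,
$$\mathbf g\text{ is independent of }\mathbf x_{\bar{\mathcal A}_k}\quad\text{for every }k.\tag{1}$$

## III. Hierarchical Gradient Coding with Reliable Relays

In this section $t_1=0$. We first state the results and prove the converses. An example and the general scheme follow.

### A. Main Results

**Theorem 1.** Let $t_1=0$.

(a) We have $(\rho/m,\,1/m)\in\mathcal R$ and $R_2^*=1/m$.

(b) If $N-N_2\ge r$, then $(R_1,1/m)\in\mathcal R$ if and only if
$$R_1\ge\frac{\min\{N_2,r\}}{r-s_2-2a_2}.$$

(c) Suppose that $N_2\ge m$ or $N_2\le t_2+1$, and let $N'=N_1-\lceil r/N_2\rceil+1$. Then
$$R_1^*\ge\frac\rho m\left(1-\frac{\lceil\log_2\rho\rceil}{N'}\right)-\frac1{N'}.\tag{2}$$
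In particular, $R_1^*\to\rho/m$ as $N_1\to\infty$ with the other parameters fixed.

*Proof.* Achievability is shown in Subsection III-C.

*Converse for (a) and (b).* Use the *complete placement*, which has one dataset for every set of $r$ workers. Let $\mathcal B\subseteq\mathcal A$ be sets of $m$ and $r$ workers. By (1), $\mathbf g$ is independent of $\mathbf x_{\bar{\mathcal A}}$. By Lemma 1, it is a function of $(\mathbf x_{\bar{\mathcal A}},\mathbf x_{\mathcal B})$. Hence $H(\mathbf x_{\mathcal B}\mid\mathbf x_{\bar{\mathcal A}})\ge1$, so that
$$\eta:=mR_2-1\ge0.$$
This proves the converse in (a). It also shows that any worker message has entropy at least $1-(m-1)R_2=R_2-\eta$, given at most $N-r$ other worker messages.

Let $\mathcal O$ be the set of workers outside Cluster 1. Choose $\mathcal E\subseteq\mathcal O$ of size $N-\max\{N_2,r\}$. By (1) and the chain rule,
$$H(\mathbf x_{\mathcal O},\mathbf g)\ge1+H(\mathbf x_{\mathcal E})\ge1+|\mathcal E|(R_2-\eta).\tag{3}$$

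Now choose $\mathcal A\subseteq\mathcal O$ of size $r$, and let $V=(\mathbf y_1,\mathbf x_{\mathcal O\setminus\mathcal A})$. By (1), $\mathbf g$ is independent of $V$. For every $m$-subset $\mathcal B$ of $\mathcal A$, Lemma 1 with $\mathcal Q=\{2,\dots,N_1\}$ shows that $\mathbf g$ is a function of $(V,\mathbf x_{\mathcal B})$. Therefore
$$H(\mathbf x_{\mathcal B}\mid V,\mathbf g)=H(\mathbf x_{\mathcal B}\mid V)-1\le\eta.$$
At most $r$ such subsets cover $\mathcal A$, so
$$H(\mathbf x_{\mathcal O},\mathbf g)\le H(V)+1+r\eta\le R_1+(N-N_2-r)R_2+1+r\eta.\tag{4}$$
Combining (3) and (4) gives
$$R_1\ge\rho R_2-N(mR_2-1).$$
This inequality passes to limits, and at $R_2=1/m$ it proves (b).

*Converse for (c).* We construct a placement in which the fault-free relay messages must determine every partial gradient.

Put $v=\rho-m$ if $N_2\ge m$, and $v=\rho-1$ otherwise. In both cases
$$0\le v<\rho,\qquad 0\le t_2-v\le r-\rho.$$
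Let $\lambda=\lceil\log_2\rho\rceil$, $n_0=N'-\lambda$ and $K=\lfloor n_0\rho/m\rfloor$. We may assume $K\ge1$, since otherwise (2) is trivial. Divide the clusters into three kinds.

- There are $\lceil r/N_2\rceil-1$ *padding* clusters. Fix a set $\mathcal P$ of $t_2-v$ of their workers.
- There are $\lambda$ *counter* clusters, indexed by $0\le i<\lambda$. Fix a set $\mathcal B_i$ of $2^i$ workers in the $i$-th one.
- The remaining $n_0$ clusters are *ordinary*.

We next choose disjoint *windows* $\mathcal W_1,\dots,\mathcal W_K$, each consisting of $m$ ordinary workers.

- If $N_2\ge m$, list the first $v$ workers of each ordinary cluster, cluster by cluster. Cut the list into $\lfloor n_0v/m\rfloor$ consecutive windows, discarding any remainder. Then append one window for each ordinary cluster, formed by its Workers $v+1,\dots,\rho$.
- Otherwise, list all $\rho=N_2$ workers of each ordinary cluster in the same way, and cut the list into $K$ consecutive windows.

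Let $\mathcal L_k$ be the set of workers that lie in a cluster met by $\mathcal W_k$ and precede all members of $\mathcal W_k$ in that cluster. Only the first cluster met by $\mathcal W_k$ contributes to $\mathcal L_k$, and $|\mathcal L_k|\le v$. The construction has the following property.

> $(\ast)$ For $k'<k$, every worker of $\mathcal W_{k'}\cup\mathcal L_{k'}$ that lies in a cluster met by $\mathcal W_k$ belongs to $\mathcal L_k$.

Write $v-|\mathcal L_k|=\sum_{i\in I_k}2^i$ in binary, and assign dataset $k$ to
$$\mathcal A_k=\mathcal W_k\cup\mathcal L_k\cup\mathcal P\cup\bigcup_{i\in I_k}\mathcal B_i.$$
Then $|\mathcal A_k\setminus\mathcal W_k|=t_2$ and $|\mathcal A_k|=r$.

Suppose that two distinct inputs satisfy $\mathbf y_n(\mathbf G)=\mathbf y_n(\mathbf G')$ for all $N'$ ordinary and counter clusters. Lemma 1, with $\mathcal Q$ the set of padding clusters, gives $\Sigma(\mathbf G)=\Sigma(\mathbf G')$.

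Let $k$ be the largest index with $\mathbf g_k\ne\mathbf g'_k$. Form $\mathbf G''$ from $\mathbf G$ by replacing $\mathbf g_k$ with $\mathbf g'_k$. Then $\mathbf G''$ and $\mathbf G'$ differ only in datasets $k'<k$.

Now let $\mathcal Q$ consist of the padding clusters and all clusters that meet $\mathcal A_k$. A worker of these clusters that holds a dataset $k'<k$ lies in $\mathcal A_k\setminus\mathcal W_k$. In ordinary clusters this is $(\ast)$. In the other clusters of $\mathcal Q$, every worker that holds any data also holds dataset $k$. Hence at most $t_2$ workers in the clusters of $\mathcal Q$ send different messages for $\mathbf G''$ and $\mathbf G'$.

A cluster $n\notin\mathcal Q$ does not hold dataset $k$, so
$$\mathbf y_n(\mathbf G'')=\mathbf y_n(\mathbf G)=\mathbf y_n(\mathbf G').$$
Lemma 1 gives $\Sigma(\mathbf G'')=\Sigma(\mathbf G')=\Sigma(\mathbf G)$. This means $\mathbf g_k=\mathbf g'_k$, a contradiction.

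The $N'$ messages therefore determine the whole input. Thus $N'R_1\ge K>n_0\rho/m-1$, which gives (2). ∎

**Remark 1.** The bound (2) persists when datasets are added, because their gradients can be fixed to zero. It therefore also holds for the complete placement, in which all workers are equally loaded.

For $N_2\ge r$, the bound (2) is useful once $N_1$ exceeds $\log_2r$. The next theorem covers smaller numbers of relays.

**Theorem 2.** Let $t_1=a_2=0$ and $N_2\ge r$.

(a) If $N_1\ge2$, then every pair in $\mathcal R$ satisfies $R_1R_2\ge r/(9m^2)$.

(b) If $N_1=D+1\ge3$ and $b=\lfloor(r/m)^{1/D}\rfloor\ge2$, then
$$R_1^*\ge\frac{b^D-1}{D(b-1)}.$$
For three relays, this exceeds $\frac12\sqrt{r/m}$.

*Proof.* (a) Use the complete placement. It has a dataset confined to Cluster 1. Hence $R_1\ge1$, and $\mathbf g$ is independent of $\mathbf x_{\mathcal O}$, where $\mathcal O$ is again the set of workers outside Cluster 1.

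Order $\mathcal O$ uniformly at random as $w_1,w_2,\dots$. Let $\mathbf x_{>i}$ denote the messages of the workers after $w_i$. For a random variable $V$, let $\mu_i(V)$ be the average of $H(\mathbf x_{w_i}\mid\mathbf x_{>i},V)$ over the orderings. By symmetry, and because conditioning reduces entropy, $\mu_i(V)$ is nondecreasing in $i$. Write $\mu_i$ when $V$ is constant, and put $\mu_0=0$.

Fix integers $m\le L\le p\le r$. Let $Y$ be the message of Relay 1 when its first $r-p$ workers straggle. By (1), $\mathbf g$ is independent of $(Y,\mathbf x_{>p})$. It is a function of $(Y,\mathbf x_{>p-m})$, because $(r-p)+(p-m)=s_2$. Hence
$$\sum_{i=p-m+1}^{p}\big(\mu_i(Y)-\mu_i(Y,\mathbf g)\big)=1.$$
The average of $\mu_i(Y,\mathbf g)$ over these $m$ indices is thus at most $\mu_p-1/m$. By monotonicity, so is its average over $p-L<i\le p$. On the other hand,
$$\sum_{i=p-L+1}^{p}\big(\mu_i-\mu_i(Y,\mathbf g)\big)\le I(\mathbf x_{\mathcal O};Y,\mathbf g)=I(\mathbf x_{\mathcal O};Y\mid\mathbf g)\le R_1.$$
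It follows that
$$\mu_p-\mu_{p-L}\ge\frac1m-\frac{R_1}L.$$

Take $L=\lceil2mR_1\rceil\le3mR_1$, and sum over the multiples $p$ of $L$ up to $r$. Since $\mu_i\le R_2$, we obtain $2mR_2\ge\lfloor r/L\rfloor$. Adding $mR_2\ge1$ gives $3mR_2\ge r/L\ge r/(3mR_1)$.

(b) Index the datasets by $k=0,\dots,b^D-1$, and write $k=\sum_{n=1}^Dk_nb^{n-1}$ in base $b$. Assign dataset $k$ to the first $mk_nb^{n-1}$ workers of Cluster $n$ for each $n\le D$, and to the first $r-mk$ workers of Cluster $D+1$. Each dataset has $r$ holders.

For $n\le D$, let $\mathbf y_{n,e}$ be the message of Relay $n$ when its first $meb^{n-1}$ workers straggle. It depends only on datasets whose $n$-th digit exceeds $e$. In particular, $\mathbf y_{n,b-1}$ is constant.

Suppose that distinct inputs $\mathbf G,\mathbf G'$ have the same sum and the same messages $\mathbf y_{n,e}$. Let $k$ be the smallest index at which they differ. Form $\mathbf G''$ from $\mathbf G$ by replacing $\mathbf g_k$ with $\mathbf g'_k$. Let the holders of dataset $k$ in Clusters $1,\dots,D$ straggle, together with the first $r-m(k+1)$ workers of Cluster $D+1$. These are $r-m=s_2$ workers.

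Relay $n\le D$ then sends $\mathbf y_{n,k_n}$. This message does not depend on $\mathbf g_k$, so it agrees on $\mathbf G''$, $\mathbf G$ and $\mathbf G'$. The last relay sees only datasets $0,\dots,k$, on which $\mathbf G''$ and $\mathbf G'$ agree. Thus $\Sigma(\mathbf G'')=\Sigma(\mathbf G')=\Sigma(\mathbf G)$, a contradiction.

The sum and the messages $\mathbf y_{n,e}$ therefore determine the input, and $1+D(b-1)R_1\ge b^D$. ∎

**Remark 2.** Three relays are needed for the polynomial growth in (b). With two relays and $t_1=a_2=0$, we have $R_1^*\le\log_2(r/m)+3$.

To see this, merge datasets with identical holders, and let the workers send their partial gradients uncoded. Suppose that Cluster $n$ has $e_n$ stragglers. For $c\ge e_1$, Relay 1 can sum the datasets with more than $c$ holders in Cluster 1. For $c\le r-e_2-1$, Relay 2 can sum the others. For each $i$ from $\lfloor\log_2m\rfloor$ to $\lceil\log_2r\rceil$, each relay sends one such sum. Relay 1 takes $c$ to be $e_1$ rounded up to a multiple of $2^i$, and Relay 2 takes $r-e_2-1$ rounded down.

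The interval $[e_1,r-e_2-1]$ contains at least $m$ integers. For the largest $i$ in our range such that it contains a multiple of $2^i$, that multiple is unique. Both relays choose it, and their two sums add up to $\mathbf g$.

### B. Motivating Example

Let $s_2=1$, $a_2=0$, $r=2$, $N_2\ge2$ and $N_1=n_0+1$. For $n\in[n_0]$, assign dataset $n$ to $W_{(n,1)}$ and $W_{(N_1,1)}$. Assign dataset $n_0+n$ to $W_{(n,1)}$ and $W_{(n,2)}$. Suppose that the server holds the messages of a run without faults.

If $W_{(n,1)}$ had straggled, the message of Relay $n$ would depend only on $\mathbf g_{n_0+n}$. The other relays would not notice, and their messages do not involve this gradient. The server can therefore simulate that run with $\mathbf g_{n_0+n}$ replaced by zero. The decoder returns $\mathbf g-\mathbf g_{n_0+n}$, which reveals $\mathbf g_{n_0+n}$.

Next, the server simulates the run in which $W_{(N_1,1)}$ straggles and $\mathbf g_n$ is replaced by zero. This reveals $\mathbf g_n$. It thus learns all $2n_0$ partial gradients, so $R_1\ge2n_0/(n_0+1)$.

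The load $R_1=2$ suffices for every placement with $r=2$. Give the workers distinct labels $\beta_w\in\mathbb F_q$. A dataset held by $w$ and $w'$ contributes $\mathbf g_k/(\beta_w-\beta_{w'})$ to $\mathbf x_w$ and its negative to $\mathbf x_{w'}$. Then
$$\sum_w\mathbf x_w=\mathbf 0,\qquad\sum_w\beta_w\mathbf x_w=\mathbf g.$$
Each relay sends its part of both sums. If $w_0$ straggles, the server computes $\mathbf g=\sum_w(\beta_w-\beta_{w_0})\mathbf x_w$, which does not involve $\mathbf x_{w_0}$.

### C. The Proposed Scheme

*1) Design of the Encoding.* Fix distinct $\beta_w\in\mathbb F_q$. A *word* $\mathbf x=(\mathbf x_w)$ has one vector symbol per worker, and its $i$-th *moment* is
$$M_i(\mathbf x)=\sum_w\beta_w^{i-1}\mathbf x_w.$$
Let $\mathcal C_t$ be the code of words whose first $t$ moments vanish. Vandermonde matrices are invertible, so distinct words of $\mathcal C_t$ differ in more than $t$ positions. For the same reason, any $b$ workers support a word whose first $b$ moments take prescribed values.

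The *$(b,t)$ moment code* sums vectors $\mathbf v_k$ of $b-t$ symbols, each known to at least $b$ workers. For each $k$, choose $b$ of these workers. Let $\mathbf x^{(k)}$ be the word supported on them whose first $b$ moments are $(\mathbf 0,\dots,\mathbf 0,\mathbf v_k)$. Worker $w$ sends the single symbol $\sum_k\mathbf x_w^{(k)}$. The resulting word lies in $\mathcal C_t$, and its moments $t+1,\dots,b$ form $\sum_k\mathbf v_k$. This is a Reed–Solomon gradient code like that of [3], written in parity-check form.

*2) Step-by-Step Algorithm.* Split each partial gradient into $m$ symbols of length $d/m$.

- **Worker-to-relay transmission.** The workers apply the $(r,t_2)$ moment code to the partial gradients, producing a word $\mathbf x$. Thus $R_2=1/m$.
- **Relay-to-server transmission.** Each relay replaces missing symbols by zero. If $N_2\ge r$, it sends its contribution to the first $r$ moments. Otherwise it forwards its $N_2$ symbols. Thus $R_1=\rho/m$.
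- **Gradient recovery.** The server obtains the first $r$ moments of $\mathbf x+\mathbf e$, where $\mathbf e$ is supported on the known stragglers and at most $a_2$ other workers. The first $t_2$ of them are the moments of $\mathbf e$. They determine $\mathbf e$, because two candidates differ by a word of $\mathcal C_{t_2}$ of weight at most $t_2$. The server subtracts the moments of $\mathbf e$ and reads off $\mathbf g$.

This completes the proof of Theorem 1.

**Remark 3.** The flat scheme sends $N/m$ gradients to the server, and ours sends $N_1\rho/m$. Under the conditions of Theorem 1(b), the saving that can be guaranteed for all placements is therefore exactly the factor $\max\{1,N_2/r\}$. Clusters of at most $r$ workers save nothing.

**Remark 4.** Suppose that $a_2=0$ and that the relays were told all the stragglers. The decoder is then a known linear map of the worker messages, and each relay could send its part of it, with $R_1\le1$. The excess over one gradient is thus due to each relay's ignorance of the other clusters.

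## IV. Hierarchical Gradient Coding with Faulty Relays

We now allow $t_1>0$. We state the result, illustrate and describe the scheme, and then prove the converse for the worker load.

### A. Main Results

**Theorem 3.** (a) We have $(\rho/m,\rho/m)\in\mathcal R$. If $N_2\ge m$ or $N_2\le t_2+1$, then (2) holds with $N'=N_1-t_1-\lceil r/N_2\rceil+1$.

In the next two parts, assume that $N_2\ge r$ and $N_1\ge t_1+r$.

(b) If $m=1$, then
$$\frac{(t_1+1)(t_2+1)}{t_1+t_2+1}\le R_2^*\le t_2+1.$$

(c) If $r\ge4m$, then
$$\frac{t_1+1}{t_1+1+r\ln r}\cdot\frac{r\log_2(4m)}{16m^2}\le R_2^*\le\frac{10\,r\log_2(4m)}{m^2}.$$

*Proof.* The upper bounds are proved in Subsection IV-C, and the lower bounds of (b) and (c) in Subsection IV-D. For the lower bound in (a), build the placement of Theorem 1(c) on $N_1-t_1$ clusters. Give every dataset to all workers of the remaining $t_1$ clusters. The result is $r$-replicated. The earlier proof applies, with these clusters as $\mathcal T$ in both uses of Lemma 1. ∎

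The ratio of the two bounds in (b) tends to one as $t_1/t_2\to\infty$. In that regime the worker load is about $t_2+1$ full gradients, whereas one suffices with reliable relays. The two bounds in (c) are within a constant factor when $t_1\ge r\ln r$.

### B. Motivating Example

Let $s_1=s_2=1$, $a_1=a_2=0$ and $r=2$. Each dataset has a holder in each of three clusters, or two holders in each of two clusters. We code the two kinds separately.

For the first kind, we use a $(3,2)$ moment code across the clusters, and each relay adds up the contributions of its workers. A straggling worker spoils the symbol of its cluster. At most two symbols are lost in all, which this code tolerates.

For the second kind, we use a $(2,1)$ moment code across the clusters and another inside each cluster. The inner code absorbs the straggling worker, and the outer code absorbs the straggling relay.

This gives $R_1=R_2=2$. By Theorem 3(b), no scheme for all such placements has $R_2<4/3$ when $N_1\ge3$ and $N_2\ge2$.

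### C. The Proposed Scheme

The general scheme has one level for each degree of local replication, and it delivers the levels in blocks. Fix a *grid* of integers $0=b_0<b_1<\dots<b_J\le\rho$. For an integer $e\ge0$, let $e^{\downarrow}$ be the largest grid point not exceeding $e$. Let $e^{\uparrow}$ be the smallest grid point that is at least $e$, or $b_J$ if there is none. Suppose that integers $r'>t'\ge0$ satisfy, for all $e_1,\dots,e_{N_1}\in\{0,\dots,N_2\}$,
$$\sum_ne_n\ge r\ \Rightarrow\ \sum_ne_n^{\downarrow}\ge r',\qquad\quad\sum_ne_n\le t_2\ \Rightarrow\ \sum_ne_n^{\uparrow}\le t'.\tag{5}$$
With $m'=r'-t'$, we show that
$$(b_J/m',\,J/m')\in\mathcal R.\tag{6}$$
Split each partial gradient into $m'$ symbols. All scalar maps below act coordinatewise on symbols.

*1) Design of the Cluster-to-Server Encoding.* Fix distinct $\alpha_1,\dots,\alpha_{N_1}\in\mathbb F_q$. Consider arrays $(u_{n,i})$, indexed by clusters $n\in[N_1]$ and levels $i\in[b_J]$, that satisfy
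$$\sum_n\alpha_n^{p-1}u_{n,i}=0\qquad\text{for all }p\in[t_1],\ i\in[b_J].$$
Let $\mathcal U(\mathcal S)$ be the space of such arrays supported on a set $\mathcal S$ of positions. If $\mathcal S_i$ is the part of $\mathcal S$ at level $i$, then
$$\dim\mathcal U(\mathcal S)=\sum_i(|\mathcal S_i|-t_1)^+.\tag{7}$$
Choose linear functionals $f_1,\dots,f_{r'}$ on the arrays such that:

- (P1) $(f_1,\dots,f_{r'})$ maps $\mathcal U(\mathcal S)$ onto $\mathbb F_q^{r'}$ whenever $\dim\mathcal U(\mathcal S)\ge r'$;
- (P2) $(f_1,\dots,f_{t'})$ is injective on $\mathcal U(\mathcal S)$ whenever $\dim\mathcal U(\mathcal S)\le t'$.

For each of the finitely many $\mathcal S$, it suffices that a certain minor does not vanish. This minor is a nonzero polynomial in the coefficients of the functionals. Suitable functionals therefore exist over a large enough field.

Let dataset $k$ have $r_{k,n}$ holders in Cluster $n$, and put $\mathcal S^{(k)}=\{(n,i):i\le r_{k,n}^{\downarrow}\}$. By (7), $\dim\mathcal U(\mathcal S^{(k)})$ is the sum of all but the $t_1$ largest of the numbers $r_{k,n}^{\downarrow}$. By (5), this is at least $r'$. By (P1), there is an array $\mathbf u^{(k)}\in\mathcal U(\mathcal S^{(k)})$, linear in $\mathbf g_k$, with
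$$(f_1,\dots,f_{r'})(\mathbf u^{(k)})=(\mathbf 0,\dots,\mathbf 0,\mathbf g_k).$$
Put $\mathbf u=\sum_k\mathbf u^{(k)}$. The first $t'$ functionals vanish on $\mathbf u$, and the last $m'$ give $\mathbf g$.

*2) Design of the Intra-Cluster Encoding.* *Block* $j$ of Cluster $n$ consists of the symbols $\mathbf u_{n,i}$ with $b_{j-1}<i\le b_j$. Only datasets with at least $b_j$ holders in the cluster contribute to it. The workers of the cluster can therefore send it with the $(b_j,b_{j-1})$ moment code. Each worker sends $J$ symbols in all.

For each block, the relay finds a word of $\mathcal C_{b_{j-1}}$, on its own workers, that is nearest in Hamming distance to the received word on the responding positions. It sends the moments $b_{j-1}+1,\dots,b_j$ of this word. It also sends the distance $\nu$, as one field element. Thus $C_1=b_Jd/m'+J$, and the last term is negligible as $d\to\infty$.

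*3) Correctness.* Suppose that two runs, with arrays $\mathbf u$ and $\mathbf u'$, give the server the same view. Let $\mathcal T$ contain the straggling relays and those that are adversarial in either run. Then $|\mathcal T|\le t_1$.

A cluster $n\notin\mathcal T$ has the same number $\sigma_n$ of stragglers in both runs. Let it have $\gamma_n$ adversarial workers in the first run and $\gamma'_n$ in the second. Put $e_n=\sigma_n+\gamma_n+\gamma'_n$, so that $\sum_{n\notin\mathcal T}e_n\le t_2$.

Suppose that $\mathbf u$ and $\mathbf u'$ differ in block $j$ of such a cluster. One of them, say $\mathbf u$, differs from the reported moments. In the first run, the true word and the decoded word are then distinct, which gives $b_{j-1}<\sigma_n+\gamma_n+\nu$. The same $\nu$ is the distance to a nearest word in the second run, which gives $\nu\le\gamma'_n$. Hence $b_{j-1}<e_n$, and so $b_j\le e_n^{\uparrow}$.

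By (5), $\mathbf u-\mathbf u'$ is therefore supported on the clusters of $\mathcal T$ and at most $t'$ further positions. By (7) and (P2), $\mathbf u=\mathbf u'$. The two runs have the same sum, so the server can decode. This proves (6).

*4) Choice of the Grid.* The grid $0,1,\dots,\rho$ satisfies (5) with $r'=r$ and $t'=t_2$. This gives the upper bounds in Theorem 3(a) and (b).

For an even $\ell\ge2$, the *dyadic grid with parameter $\ell$* consists of $0,1,\dots,\ell$ and, for each $i\ge1$, the $\ell/2$ multiples of $2^i$ in $(2^{i-1}\ell,2^i\ell]$. Rounding an integer $e$ to this grid, in either direction, changes it by at most $2e/\ell$.

Take $\ell=2\lceil4r/m\rceil$, so that $8r/m\le\ell\le10r/m$, and keep the grid points up to $\rho$. In the first condition of (5), we may decrease the $e_n$ until their sum is $r$. In both conditions, rounding then moves the sum in the unfavorable direction by at most $2r/\ell\le m/4$. So (5) holds with
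$$r'=r-\lfloor m/4\rfloor,\qquad t'=t_2+\lfloor m/4\rfloor,\qquad m'\ge m/2.$$
At most $\log_2m$ values $i\ge1$ satisfy $2^{i-1}\ell<r$. Hence $J\le\frac\ell2\log_2(4m)$, and (6) gives the upper bound in Theorem 3(c).

**Remark 5.** If $N_1>t_1+r$, then Theorems 1 and 3 remain valid when the workers share randomness and the relays must learn nothing about the partial gradients, as in [6]. The converses follow by fixing the randomness.

For achievability we use zero-sum masks, as in secure aggregation [17]. For each $n$, add a dummy dataset with zero gradient, held by one worker of every cluster other than $n$. The placement remains $r$-replicated. Run the scheme on the vectors $\mathbf g_k+\mathbf z_k$, where the $\mathbf z_k$ are uniform subject to $\sum_k\mathbf z_k=\mathbf 0$. Every cluster misses a dataset, so the masked vectors it holds are uniform and independent of $\mathbf G$. The prescribed messages of all its workers, including late ones, thus reveal nothing. As in [6], workers are assumed not to collude with relays.

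### D. Proof of the Converse for the Worker Load

Call a set of workers *qualified* if it keeps at least $r$ members after any $t_1$ clusters are removed. Call it *coverable* if it is contained in the union of $t_1$ clusters and $t_2$ workers. Use the placement with one dataset for every qualified set. By Lemma 1 and (1), the function
$$\delta(\mathcal A)=H(\mathbf g\mid\mathbf x_{\bar{\mathcal A}})$$
equals $0$ on coverable sets and $1$ on qualified sets. Define
$$h_0(\mathcal A)=R_2|\mathcal A|-H(\mathbf x_{\mathcal A}\mid\mathbf x_{\bar{\mathcal A}}),\qquad h_1(\mathcal A)=R_2|\mathcal A|-H(\mathbf x_{\mathcal A}\mid\mathbf x_{\bar{\mathcal A}},\mathbf g).$$
All the worker messages together determine $\mathbf g$, so $h_1-h_0=\delta$.

For $w\notin\mathcal A$, write $h_i(w\mid\mathcal A)=h_i(\mathcal A\cup\{w\})-h_i(\mathcal A)$. Then
$$h_0(w\mid\mathcal A)=R_2-H\big(\mathbf x_w\mid\mathbf x_{\bar{\mathcal A}\setminus\{w\}}\big),$$
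and $h_1(w\mid\mathcal A)$ has the same form with $\mathbf g$ added to the conditioning. Both increments lie in $[0,R_2]$ and are nonincreasing in $\mathcal A$.

Average $h_0$, $h_1$ and $\delta$ over all permutations of the clusters and of the workers within each cluster. This preserves the values of $\delta$ on coverable and qualified sets, the identity $h_1-h_0=\delta$, and the bounds and monotonicity of the increments. After averaging, $h_i(w\mid\mathcal A)$ depends only on the number of members of $\mathcal A$ in the cluster of $w$ and on the multiset of such numbers in the other clusters. It is nonincreasing in each of these numbers.

Fix $T=t_1+1$ *main* clusters. Let $\mathcal M_b$ consist of the first $b$ workers of each main cluster.

**Lemma 2.** Let $0=b_0<\dots<b_J$ be integers, and put $\Delta_j=b_j-b_{j-1}$. Let $n_j\ge1$ be integers with $n_jb_j\le r$ and $n_j\Delta_j\ge m$. Let $\mathcal Z$ be a set of workers outside the main clusters. Suppose that, for each $j\in[J]$, it has a subset $\mathcal Z_j$ consisting of $b_j$ workers in each of $n_j-1$ clusters and one worker in each of $r-n_jb_j$ further clusters. Then
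$$(T+|\mathcal Z|)\,R_2\ge T\sum_{j=1}^J\frac1{n_j\Delta_j}.$$

*Proof.* Define
$$\phi(b)=h_1(\mathcal M_{b+1})-h_1(\mathcal M_b),\qquad\psi(b)=h_1(\mathcal M_{b+1}\cup\mathcal Z)-h_1(\mathcal M_b\cup\mathcal Z).$$
Each is a sum of $T$ single-worker increments, one for each main cluster.

Fix $j$. The set $\mathcal M_{b_j}\cup\mathcal Z_j$ has $b_j$ workers in each of $t_1+n_j$ clusters, and $r-n_jb_j$ single workers. It is therefore qualified. Choose $n_j$ of these $t_1+n_j$ clusters, and remove $\Delta_j$ workers from each, one worker at a time. Outside the $t_1$ clusters not chosen, the final set has $r-n_j\Delta_j\le t_2$ workers, so it is coverable.

Some removal must therefore lower $\delta$ by at least $1/(n_j\Delta_j)$. Let $w$ be the worker removed, and let $\mathcal E$ be the set that remains just afterwards. Then
$$h_1(w\mid\mathcal E)\ge h_0(w\mid\mathcal E)+\frac1{n_j\Delta_j}.\tag{8}$$

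The set $\mathcal E$ has at least $b_{j-1}$ workers in the cluster of $w$, and $b_j$ workers in each of $t_1$ other clusters. In each increment of $\phi(b_{j-1})$, the conditioning set has $b_{j-1}$ workers in the new worker's cluster, at most $b_j$ in each of $t_1$ others, and none elsewhere. By monotonicity,
$$\phi(b_{j-1})\ge T\,h_1(w\mid\mathcal E).\tag{9}$$

Now let $j<J$. The set $\mathcal M_{b_j}\cup\mathcal Z$ is qualified, so $h_1$ and $h_0$ have the same increments above it. In each increment of $\psi(b_j)$, the conditioning set has $b_j$ workers in the new worker's cluster. It has at least $b_j$ in each of $t_1+n_j-1$ other clusters, and at least one in each of $r-n_jb_j$ further clusters. These numbers dominate those of $\mathcal E$, so
$$\psi(b_j)\le T\,h_0(w\mid\mathcal E).\tag{10}$$

By (8)–(10), we have $\phi(b_{j-1})-\psi(b_j)\ge T/(n_j\Delta_j)$ for $j<J$. By (8) and (9), we also have $\phi(b_{J-1})\ge T/(n_J\Delta_J)$. Summing gives
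$$T\sum_{j=1}^J\frac1{n_j\Delta_j}\le\phi(0)+\sum_{j=1}^{J-1}\big(\phi(b_j)-\psi(b_j)\big).$$
Here $\phi(0)\le TR_2$. Moreover, $\phi(b)-\psi(b)=z(b)-z(b+1)$, where
$$z(b)=h_1(\mathcal M_b\cup\mathcal Z)-h_1(\mathcal M_b).$$
The function $z$ is nonincreasing and takes values in $[0,|\mathcal Z|R_2]$. The last sum is therefore at most $|\mathcal Z|R_2$. ∎

*Proof of the lower bound in Theorem 3(b).* Take $J=r$, $b_j=j$ and $n_j=1$. Let $\mathcal Z$ contain one worker from each of $r-1$ clusters. Lemma 2 gives $(t_1+r)R_2\ge(t_1+1)r$, where $r=t_2+1$. ∎

*Proof of the lower bound in Theorem 3(c).* Let $\hat m$ be the power of two with $m\le\hat m<2m$. Let $\ell$ be the largest even integer not exceeding $r/\hat m$. Since $r\ge4m$, we have $\ell\ge2$ and $\ell\ge r/(2\hat m)$.

Take the dyadic grid with parameter $\ell$ up to $\hat m\ell$, and put $n_j=\hat m/\Delta_j$. Every grid point satisfies $b_j\le\ell\Delta_j$, so $n_jb_j\le\hat m\ell\le r$. There are $J=\frac\ell2\log_2(4\hat m)$ blocks. Hence
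$$\sum_{j=1}^J\frac1{n_j\Delta_j}=\frac J{\hat m}\ge\frac{r\log_2(4m)}{16m^2}.$$
Label $r-1$ non-main clusters by $i=2,\dots,r$, and let $\mathcal Z$ contain $\lfloor r/i\rfloor$ workers of the cluster labeled $i$. The clusters labeled $2,\dots,n_j$ each contribute at least $b_j$ workers, and the other $r-n_j$ each contribute at least one. So $\mathcal Z$ has the required subsets, and $|\mathcal Z|\le r\ln r$. Lemma 2 gives the bound. ∎

## V. Conclusion

We studied one-round hierarchical gradient coding when faults may occur anywhere in the system. With reliable relays and at least $r$ workers outside each cluster, the worst-case relay load at the optimal worker load is $\min\{N_2,r\}/(r-s_2-2a_2)$, for linear and nonlinear encoders alike. With many clusters, longer worker messages bring asymptotically no gain, except possibly when $s_2+2a_2+1<N_2<m$. When many relays can also fail, the worker load itself grows with the number of worker faults.

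These are worst-case results, and particular placements can be much cheaper. Two questions remain open. The first is the order of the relay load for a fixed number $N_1\ge3$ of relays and unlimited worker messages. The second is the order of the worker load when few relays but many workers may fail.
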